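# Which Counters Can Learn to Cache Under the Partial-feedback Regime?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache that sees every request can reach sublinear regret from the request counts alone. Under the partial-feedback regime it sees only its hits. We ask what it can then achieve from the statistics that ordinary caches keep, when the rule that turns the statistic into a cache content is arbitrary. Consider $N$ files, capacity $C$, and users who may react to their own hits. We prove that the recency order of the hits guarantees exactly a fraction $1/(1+\sum_{k=C+1}^N 1/k)$ of the hits of the best static configuration. The hit counts guarantee a fraction between $1/(1+\ln(N/C))$ and $1/\ln(N/C)$. One harmonic rule gives both guarantees. For fixed $C$, using the two statistics together gains at most a factor $O((\ln\ln N)^2)$. The loss is not caused by the absence of popularity estimation: saturating counters with a suitable aging step use no importance weights and have regret $\sqrt{8CT\ln(N/C)}+O(N\ln T)$.**

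***Index Terms*—Online learning, Online caching policies, Partial feedback, Competitive ratio**

## I. Introduction

Practical caches decide from a short summary of the past. The Least Recently Used (LRU) policy keeps the order in which files were last used, and the Least Frequently Used (LFU) policy keeps one count per file. Policies such as LRFU [10] and TinyLFU [8] let their counts age.

LRU and LFU have linear regret on arbitrary request sequences, whereas online gradient ascent has regret $O(\sqrt{CT})$ [15]. For LFU the fault lies in the decision rule and not in the summary. Follow-The-Perturbed-Leader (FTPL) uses the same counts and has regret $O(\sqrt T)$ [4].

These results assume that the cache sees every request. If requests are routed only to caches that hold the file, as with DNS redirection, the cache sees only its hits. Bura et al. [6] studied this partial-feedback regime for stationary requests. Liu and Zhang [11] studied it for arbitrary requests, combining FTPL with the Geometric Resampling (GR) estimator of Neu and Bartók [14]. Ben Mazziane et al. [2] treat the case where a random sample of the misses is also visible.

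The regime is a semi-bandit problem with sparse rewards. For $C=1$, Bubeck, Cohen and Li [5] obtain regret $10\sqrt{T\ln N}+20N\ln T$ by importance weighting. Erez and Koren [9] treat sparse semi-bandits, with an additive term that grows with the number of competing policies, here $\binom NC$. Zimmert and Marinov [16] obtain $O(\sqrt{NT\ln T})$ for $C=1$ without importance weights. Particular rules driven by raw cumulative rewards have also been analyzed, for example by Beggs [1].

Liu and Zhang also ran FTPL on the raw hit counts, observed linear regret, and concluded that an estimation procedure is necessary. Their experiment covers two rules, and we know of no result that covers all of them. This suggests the following question: *how much can any rule achieve from the counts or the recency order of its own hits, and is estimation really what is missing?*

### A. Contributions

- We determine the best competitive ratio of the recency order exactly, and that of the hit counts within an additive 1. Both are $\ln(N/C)+O(1)$. The lower bounds allow any use of the clock and of private randomness. They use users who repeat a request until it hits.
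- We show that counts and recency together never give sublinear regret against such users. For fixed $C$, their ratio is still $\Omega(\ln N/(\ln\ln N)^2)$.
- For requests fixed in advance, we prove linear regret for every count-based rule that ignores the clock.
- We show that estimation is not necessary. Aged counters achieve $O(\sqrt T)$ regret with an explicit update and no resampling.

## II. System Model

There are $N$ files, and the cache holds $C<N$ of them. In each slot $t=1,\dots,T$, the cache chooses a configuration
$$\boldsymbol y(t)\in\mathcal Y=\{\boldsymbol y\in\{0,1\}^N:\|\boldsymbol y\|_1\le C\}.$$
As in [11], at most one file is requested per slot, so a slot may be idle. A request is a *hit* if the file is cached, and the cache observes nothing else.

A *source* chooses each request from its own randomness and the hits of earlier slots. It is *oblivious* if it ignores the hits. Let Hits be the total number of hits, and let $X_A$ be the number of requests for files in a set $A$. Then
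$$\text{Regret}(T)=\max_{|A|\le C}\mathrm E[X_A]-\mathrm E[\text{Hits}].\tag{1}$$
A policy is *$\kappa$-competitive* if there is a function $R(T)=o(T)$ such that
$$\mathrm E[X_A]\le\kappa\,\mathrm E[\text{Hits}]+R(T)\tag{2}$$
for every source and every $A$ with $|A|\le C$. Sublinear regret is the case $\kappa=1$.

The *hit word* is the sequence of files hit so far. A *statistic* $\sigma$ is a function of the hit word, and its values are called *states*. We study three statistics.

- **Recency (R):** the list of all files, initially $1,\dots,N$, in which each hit moves its file to the front.
- **Frequency (F):** the vector of hit counts.
- **Both (FR):** the list together with the counts.

A *$\sigma$-policy* knows $T$ and draws a private seed $\omega$ at the start. In slot $t$ it draws $\boldsymbol y(t)$, with fresh randomness, from a law that is an arbitrary function of $t$, $\omega$ and the current state. It is *clockless* if this law does not depend on $t$. For example, FTPL on raw hit counts is an F-policy for every perturbation law and every learning-rate schedule.

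We write $\kappa_\sigma$ for the infimum of the $\kappa$ for which a $\kappa$-competitive $\sigma$-policy exists.

## III. Overview of the caching policies

### A. Preliminary: importance weights and FTPL+GR

We describe policies by their marginal caching probabilities. Any $\boldsymbol p\in[0,1]^N$ with sum $C$ can be realized by systematic sampling [12]. Lay intervals of lengths $p_i$ end to end, draw $U$ uniformly from $[0,1)$, and cache the files whose intervals contain one of $U,U+1,\dots,U+C-1$.

Suppose that, given the past, file $i$ is cached in slot $t$ with probability $p_{t,i}>0$. A request for it then hits with that probability, so
$$\mathrm E[X_A]=\mathrm E\Big[\sum_{\text{hits }(t,i),\ i\in A}\frac1{p_{t,i}}\Big].\tag{3}$$
FTPL+GR estimates the weights $1/p_{t,i}$ and adds them to its counters. Our policies use (3) only in their analysis.

**Remark 1** *We do not rely on Theorem 1 of [11], which fails as stated. Take $N=2$ and $C=1$, request file 1 for $T/3$ slots, and request file 2 afterwards. With probability $1-o(1)$, the estimate of file 1 reaches $T/12$ in the first phase. The perturbations in [11] are exponential with scale $\sqrt t$. So, until its first hit, file 2 is then cached with probability at most $e^{-\sqrt T/12}$ per slot. The regret is therefore at least $T/3-o(T)$, whatever the resampling cap.*

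### B. The harmonic policy

Define
$$\kappa^*=1+\sum_{k=C+1}^N\frac1k\ \le\ 1+\ln\frac NC,\qquad \pi_k=\frac{\min(k,C)}{k\,\kappa^*}.$$
Then $\pi_k\le1$ and $\sum_k\pi_k=C$.

**Algorithm 1** Harmonic policy

1. Rank the files by recency, or by decreasing hit count with ties broken by index. Use the same choice in all slots.
2. In each slot, cache the file of rank $k$ with probability $\pi_k$.

LRU and LFU put all the probability on the first $C$ ranks, so under partial feedback they never discover another file. Algorithm 1 spreads the probability over all ranks.

### C. Aged counters

The second policy keeps counters with a fixed total $W$ and a cap $M=W/C$. A hit adds one to its counter, up to the cap. The same amount is then taken back from all the counters together.

**Algorithm 2** Aged counters

1. Initialize $u_j=W/N$ for every file $j$.
2. In each slot, cache file $j$ with probability $u_j/M$.
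3. On a hit on file $i$, set $\Delta=\min(1,M-u_i)$ and $\boldsymbol v=\boldsymbol u+\Delta\boldsymbol e_i$. Then set, for every $j$,
$$u_j\leftarrow v_j-\lambda\frac{v_j^2}{1+v_j},\qquad\text{where }\ \lambda=\Delta\Big/\sum_l\frac{v_l^2}{1+v_l}.$$

Large counters decay in proportion to their value, as in LRFU [10] and the linear reward-inaction automaton [13]. Small counters decay quadratically, as in LB-Prod [16], which keeps unpopular files under observation. Up to a constant, the potential in our analysis is the gradient of the hybrid regularizer of [5].

## IV. Performance guarantees

The main result gives the price of each classical statistic.

**Theorem 1** *For all $C<N$,*
$$\kappa_{\rm R}=\kappa^*,\qquad \frac{N-C+1}{N-C}\ln\frac NC\ \le\ \kappa_{\rm F}\ \le\ \kappa^*.$$
*With either ranking, Algorithm 1 satisfies $\mathrm E[X_A]\le\kappa^*(\mathrm E[\text{Hits}]+N-C)$ for every source and all $|A|\le C$.*

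Thus Algorithm 1 is optimal among all recency rules, and within an additive 1 of optimal among all count rules. With full feedback the counts give ratio 1, so their whole loss is due to the unseen misses.

The hard instances for the two statistics are different, and one might hope that each statistic repairs the other. The next theorem limits this.

**Theorem 2** *For all $C<N$, we have $1<\kappa_{\rm FR}\le\kappa^*$. If $N\ge4$ and $L$ is the largest power of two with $2^{L+1}\le N$, then*
$$\kappa_{\rm FR}\ge\frac{L}{64\,C\,(2+\log_2L)^2}.\tag{4}$$

The bound (4) is of asymptotic interest only. For fixed $C$ it is within a factor $O((\ln\ln N)^2)$ of $\kappa^*$.

The lower bounds above use sources that see their own hits. For oblivious sources we prove a weaker statement.

**Theorem 3** *For all $C<N$ there is $c>0$ such that, for all large $T$, every clockless F-policy has regret at least $cT$ on some fixed request sequence.*

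Aging removes the loss.

**Theorem 4** *With $W=\max\{3\sqrt N,\sqrt{2CT/\ln(N/C)}\}$, Algorithm 2 satisfies, for every source,*
$$\text{Regret}(T)\le\sqrt{8CT\ln(N/C)}+4N+2N\ln(1+2T).$$

For $C=1$ this is the rate of [5]. Its role here is to show that unweighted counters reach such a rate for every $C$. Both algorithms take $O(N)$ arithmetic operations per slot.

## V. Analysis

We first analyze Algorithm 1. We then reduce the lower bounds to statements about hit words and treat the three statistics in turn. Algorithm 2 comes last, and Theorem 3 is proved in Appendix B.

### A. Upper bounds in Theorem 1

We may assume $|A|=C$. Let $n_j$ be the final hit count of file $j$. We use the pairwise counting argument for self-organizing lists [3].

**Lemma 1** *Under either ranking, file $i$ is hit at most $n_j+1$ times while file $j$ is ahead of it.*

**Proof** Under recency, a hit on $j$ occurs between any two such hits. Under counts, if $j$ is ahead at the $r$-th hit on $i$, then $r-1\le n_j$. ∎

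A hit on $i\in A$ at rank $k$ has weight $1/\pi_k=\kappa^*(1+(k-C)^+/C)$. At least $(k-C)^+$ of the files ahead of $i$ lie outside $A$. By Lemma 1, the total weight of the hits on $A$ is at most
$$\kappa^*\Big(\sum_{i\in A}n_i+\frac1C\sum_{i\in A}\sum_{j\notin A}(n_j+1)\Big)=\kappa^*(\text{Hits}+N-C).$$
Now apply (3).

### B. Reduction to hit words

Call $\boldsymbol p$ an *allocation* if it maps each state $s$ to a vector $\boldsymbol p(s)\in(0,1]^N$ with sum at most $C$. For a word $w=w_1w_2\cdots$, define
$$\text{cost}(w,A)=\sum_{r:\ w_r\in A}\frac1{p_{w_r}(\sigma(w_1\cdots w_{r-1}))}.$$
A source can force the hit word $w$ by repeating each letter until it hits. Against a policy with marginals $\boldsymbol p$, the cost is then $\mathrm E[X_A]$. The next lemma shows that a clock and a seed do not change this picture.

**Lemma 2** *Suppose a $\kappa$-competitive $\sigma$-policy exists. For every $\epsilon>0$ and all large $n$, there is an allocation such that*
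$$\text{cost}(w,A)\le\kappa|w|+\epsilon n\quad\text{for all }|w|\le n,\ |A|\le C.\tag{5}$$

The proof is in Appendix A. Below we apply (5) to a random pair $(w,A)$ and take expectations.

### C. Lower bound for recency

Let $\bar p_k$ be the average, over all $N!$ lists, of the probability allocated to rank $k$. Then $\sum_k\bar p_k\le C$.

Fix $k$. Let $w$ hit all files once in uniformly random order, and then hit the file currently at rank $k$, $n-N$ times. Before each of these later hits the list is uniformly distributed, and the set of its first $k$ files never changes. Let $A$ be a uniformly random subset of that set of size $\min(k,C)$. Jensen's inequality and (5) give
$$(n-N)\,\frac{\min(k,C)}{k}\cdot\frac1{\bar p_k}\le(\kappa+\epsilon)n.$$
Solving for $\bar p_k$ and summing over $k$ gives
$$C\ge\frac{n-N}{(\kappa+\epsilon)n}\,C\kappa^*.$$
Letting $n\to\infty$ and then $\epsilon\to0$ yields $\kappa\ge\kappa^*$.

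### D. Lower bound for counts

The idea is to give most files heavy-tailed counts, so that a file whose count is rising looks like one of them. We use a discrete form of the equal-revenue law from auction theory. For a large integer $m$, put $h=(N-C)m$ and
$$Z=\sum_{a=0}^{h-1}\frac1{(a+Cm)^2},\qquad \Lambda=\sum_{a=0}^{h-1}\frac1{a+Cm},\qquad f(a)=\frac1{Z(a+Cm)^2}.$$
The law $f$ on $\{0,\dots,h-1\}$ has mean $\Lambda/Z-Cm$, and $(\sum_a\sqrt{f(a)})^2=\Lambda^2/Z$.

Choose distinct files $i_1,\dots,i_C$ uniformly at random, and let them form $A$. The word first gives every other file an independent number of hits with law $f$. It then gives $h$ hits to $i_1$, then $h$ hits to $i_2$, and so on. Its length is at most $n=Nh$, and
$$\mathrm E|w|=(N-C)(\Lambda/Z-Cm)+Ch=(N-C)\Lambda/Z.$$

Let $\bar p_c(a)$ be the expected probability allocated to $i_c$ just before its $(a+1)$-st hit. If $a$ is itself drawn from $f$, then $i_c$ and the $N-C$ files outside $A$ are exchangeable in that state. These files share at most $C$ units of probability, so
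$$\sum_af(a)\,\bar p_c(a)\le\frac C{N-C+1}.$$
The Jensen and Cauchy–Schwarz inequalities now give
$$\mathrm E[\text{cost}]\ge\sum_{c=1}^C\sum_a\frac1{\bar p_c(a)}\ge(N-C+1)\frac{\Lambda^2}Z.$$
By (5),
$$(N-C+1)\Lambda^2\le\kappa(N-C)\Lambda+\epsilon nZ.$$
As $m\to\infty$, $\Lambda\to\ln(N/C)$ and $nZ$ stays bounded. Letting $\epsilon\to0$ completes the proof of Theorem 1.

### E. Proof of Theorem 2

The upper bound follows from Theorem 1.

**The ratio exceeds 1.** Let $\kappa\ge1$ be achievable, and put $n=(4C+1)m$. A *round* hits the files $2,\dots,C+1$ in uniformly random order, and then again in the order $C+1,\dots,2$. For $a,b\ge1$, let $s(a,b)$ be the state at the end of the $b$-th round when file 1 has had $a$ hits. This state does not depend on when those hits occurred, provided they precede that round.

First take $a\le m$ hits on file 1, followed by $2m$ rounds, with $A=\{2,\dots,C+1\}$. Every hit on $A$ costs at least 1. The first hit of a round costs on average
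$$\frac1C\sum_{k\in A}\frac1{p_k}\ge\frac1C\sum_{k\in A}(2-p_k)\ge1+\frac{p_1}C.$$
With $\delta=(4C+1)(\kappa-1+\epsilon)$, inequality (5) therefore gives
$$\sum_{b=1}^{2m-1}p_1(s(a,b))\le C(a+\delta m).\tag{6}$$

Next take $b$ rounds, with $b$ uniform on $\{1,\dots,m\}$. Follow them by $m$ repetitions of a hit on file 1 and a round, and let $A=\{1\}$. For $1\le a<m$, the $(a+1)$-st hit on file 1 occurs in state $s(a,a+b)$. By (5), (6) and Jensen's inequality,
$$\sum_{a=1}^{m-1}\frac m{C(a+\delta m)}\le(\kappa+\epsilon)n.$$
Letting $m\to\infty$ gives $\ln(1+1/\delta)\le C(4C+1)(\kappa+\epsilon)$. This fails when $\kappa-1$ and $\epsilon$ are small enough, so $\kappa_{\rm FR}>1$.

**The bound (4).** In Section V-D the rising file is always the most recent one, so the list would reveal it. We now hide it inside groups of decreasing size. We also add noise to the counts, so that they do not reveal which group it is in.

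*States.* Give the files independent labels $\ell_j\in\{1,\dots,L,\infty\}$, with $\Pr\{\ell_j=k\}=2^k/N$ for $k\le L$. For $\boldsymbol g\in\mathbb Z_{\ge0}^L$, let $s(\boldsymbol\ell,\boldsymbol g)$ be the following state. File $j$ has count $1+2\sum_{\ell_j\le k\le L}g_k$, and the list is sorted by label and then by index. To reach this state, give each file all but one of its hits, and then hit all files once in reverse sorted order.

*Noise.* Write $L=2^d$ and $\zeta=4(d+1)$. Let $D$ be a large multiple of $2^L$, and put $D_k=D/2^k$. As in the tree mechanism for private counting [7], set
$$g^0_k=\xi_k+D_k\sum_{Q\ni k}Z_Q.$$
Here $Q$ ranges over the dyadic intervals of $\{1,\dots,L\}$, and each $k$ lies in $d+1$ of them. Each $Z_Q$ is uniform on $\{0,\dots,\zeta-1\}$, each $\xi_k$ is uniform on $\{0,\dots,\zeta D_k-1\}$, and all are independent.

*The word.* Choose a uniformly random file $I$, reset its label to $L$, and let $A=\{I\}$. The word first reaches $s(\boldsymbol\ell,\boldsymbol g^0)$. It then runs stages $k=L,\dots,1$. Stage $k$ consists of $D_k$ episodes of the following form.

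1. Hit $I$, and then hit every other file of label at most $k$ once.
2. If this is the last episode of the stage and $k>1$, hit $I$ a further $2g_{k-1}$ times and lower its label to $k-1$.
3. Hit every file of label at most $k$ once, in reverse sorted order.

An episode leads from $s(\boldsymbol\ell,\boldsymbol g)$ to the state with the updated labels and the vector $\boldsymbol g+\boldsymbol e_k$. Hence episode $a+1$ of stage $k$ starts with $\ell_I=k$ and
$$\boldsymbol g=\boldsymbol g^0+\sum_{k'>k}D_{k'}\boldsymbol e_{k'}+a\boldsymbol e_k.$$
The set $\{k+1,\dots,L\}$ is a disjoint union of at most $d$ dyadic intervals. So this shift amounts to adding 1 to at most $d$ of the $Z_Q$, and adding $a<D_k$ to $\xi_k$. The law of $\boldsymbol g$ is therefore within total variation distance $(d+1)/\zeta=1/4$ of the law of $\boldsymbol g^0$.

*Cost.* With the expectation taken over the original independent labels, define
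$$P_k(\boldsymbol g)=\mathrm E\sum_{i:\,\ell_i=k}p_i(s(\boldsymbol\ell,\boldsymbol g)),\qquad\bar P_k=\mathrm E[P_k(\boldsymbol g^0)].$$
Then $\sum_k\bar P_k\le C$. At the start of an episode of stage $k$,
$$\mathrm E[p_I\mid\boldsymbol g]=\frac1N\sum_i\mathrm E[p_i(s(\boldsymbol\ell,\boldsymbol g))\mid\ell_i=k,\boldsymbol g]=2^{-k}P_k(\boldsymbol g).$$
By Markov's inequality and the total variation bound, $P_k(\boldsymbol g)\le2\bar P_k$ with probability at least $1/4$. By Jensen's inequality, the first hit of the episode then has expected cost at least $2^k/(8\bar P_k)$. Summing over the episodes,
$$\mathrm E[\text{cost}]\ge\frac D8\sum_{k=1}^L\frac1{\bar P_k}\ge\frac{DL^2}{8C}.$$

*Length.* The length of the word is the sum of the final counts:
$$|w|=N+2\sum_{k=1}^L(g_k^0+D_k)\,\#\{j:\ell_j\le k\}.$$
The two factors in each term are independent, with means at most $2(d+2)^2D_k$ and $2^{k+1}$. Hence $\mathrm E|w|\le N+8LD(d+2)^2$. For fixed $N$, the maximal length $n$ is $O(D)$. Applying (5), and letting $D\to\infty$ and then $\epsilon\to0$, gives (4).

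### F. Proof of Theorem 4

By the Cauchy–Schwarz inequality and $W\ge3\sqrt N$,
$$\lambda\le\frac{W+N}{W^2}\le\frac12.\tag{7}$$
So the counters stay in $(0,M]$ and keep the total $W$. Let $\psi(u)=\ln u-1/u$ and $\mu=\lambda/(1-\lambda)$.

**Lemma 3** *Suppose a hit on file $i$ changes the counters from $\boldsymbol u$ to $\boldsymbol v$ and then to $\boldsymbol u'$. Then*
$$M/u_i\le1-\Delta+M(\psi(v_i)-\psi(u_i)),\tag{8}$$
$$\psi(v_j)-\psi(u_j')\le\mu\quad\text{for all }j,\tag{9}$$
$$W\mu\le\Delta+2\sum_j\ln(v_j/u_j').\tag{10}$$

**Proof** We have $\psi(v_i)-\psi(u_i)\ge(\Delta/v_i)(1+1/u_i)$. If $\Delta=1$, this lower bound equals $1/u_i$. Otherwise $v_i=M$, and the right side of (8) is at least $1+\Delta/u_i=M/u_i$. This proves (8).

Put $\theta_j=v_j/(1+v_j)$, so that $u_j'=v_j(1-\lambda\theta_j)$. Then
$$\psi(v_j)-\psi(u_j')\le\frac{\lambda\theta_j}{1-\lambda\theta_j}\Big(1+\frac1{v_j}\Big)=\frac\lambda{1-\lambda\theta_j}\le\mu.$$

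Finally, $v_j^2/(1+v_j)=v_j-\theta_j$, so $\Delta=\lambda(W+\Delta-\sum_j\theta_j)$. This rearranges to $W\mu=\Delta+\sum_j\lambda\theta_j/(1-\lambda)$. Now use (7) and $\lambda\theta_j\le\ln(v_j/u_j')$. ∎

Fix $A$ with $|A|=C$. By (9), the total increase of $\psi(u_i)$ at the increments of file $i$ is at most $\psi(M)-\psi(W/N)+\sum_{\rm hits}\mu$. Also,
$$W(\psi(M)-\psi(W/N))=W\ln(N/C)+N-C.$$
Summing (8) and then applying (10) gives
$$\sum_{\text{hits on }A}\frac M{u_i}\le\text{Hits}+W\ln\frac NC+N+2\sum_{\rm hits}\sum_j\ln\frac{v_j}{u_j'}.$$
The double sum telescopes to
$$\sum_{\rm hits}\ln\frac{v_i}{u_i}+\sum_j\ln\frac{W/N}{u_j^{\rm final}}.$$

The first part is at most $\sum_{\rm hits}1/u_i$, whose expectation is at most $T/M$ by (3). For the second part, (9) and (7) show that each hit raises $1/u_j$ by at most $2(W+N)/W^2$. So each ratio is at most $1+2T(1/N+1/W)\le1+2T$. Applying (3) to the left side, we obtain
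$$\text{Regret}(T)\le W\ln\frac NC+\frac{2CT}W+N+2N\ln(1+2T).$$
The choice of $W$ and the inequality $\ln N\le\sqrt N$ give the theorem.

## VI. Numerical values

Table I evaluates the formulas of Theorem 1; no simulation is involved. The last two rows use the ratios $C/N$ from the experiments of [11]. By Theorem 4, the corresponding share for aged counters is 100% in every row.

TABLE I. Best guaranteed share of the optimal hits as $T\to\infty$ (rounded)

| $N$ | $C$ | Recency order | Hit counts |
|---|---|---|---|
| 2 | 1 | 66.7% | between 66.7% and 72.1% |
| 2000 | 100 | 25.1% | between 25.1% and 33.4% |
| 2000 | 20 | 17.9% | between 17.9% and 21.7% |

## VII. Conclusion

Under partial feedback, the summaries kept by LRU and LFU each lose a factor $\ln(N/C)+O(1)$ against users who see their hits, whatever rule is applied to them. A suitable aging step removes this loss without any popularity estimate.

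Three questions remain open. We do not know the exact value of $\kappa_{\rm F}$. We do not know the order of $\kappa_{\rm FR}$ when $C$ grows with $N$. For oblivious sources we have proved only linear regret, and only for clockless count rules, so the best ratios there may be smaller than logarithmic.

## Appendix

### A. Proof of Lemma 2

Let $q_i(t,\omega,s)$ be the probability that the policy caches file $i$ in slot $t$, given seed $\omega$ and state $s$. Fix $\rho\in(0,1)$ and positive integers $B$ and $K_0\le K$. Run the policy with horizon $T=(B+1)Kn$, and put
$$\bar q_i(s)=\frac1{BKn}\sum_{t=1}^T\mathrm E_\omega[q_i(t,\omega,s)].$$
With $\beta=-\ln(1-\rho)$, define
$$\gamma=\frac N{\rho K_0}+\frac\beta\rho\Big(1+\frac1B\Big),\qquad p_i(s)=\frac1\gamma\Big(\frac1{\rho K_0}+\frac\beta\rho\,\bar q_i(s)\Big).$$
Since $\bar q_i\le1+1/B$ and $\sum_i\bar q_i\le C(1+1/B)$, this $\boldsymbol p$ is an allocation.

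*The source.* Fix $w$ and $A$. Draw $\tau$ uniformly from $\{1,\dots,BKn\}$. For $r\le|w|$, block $r$ consists of the $K$ slots starting at $t_r=\tau+(r-1)K$. In a slot of block $r$, the source is *active* if the number $h$ of hits so far is less than $r$. When active, it requests $w_{h+1}$ with probability $\rho$. In all other cases it is idle. The hit word is thus always a prefix of $w$.

*Late blocks.* Call block $r$ *late* if it starts with fewer than $r-1$ hits. In that case the source was active throughout block $r-1$. Applying (2) to each single file bounds the expected total number of requests by $N(\kappa n+R(T))$. Hence
$$\rho K\,\mathrm E[\#\text{late blocks}]\le N(\kappa n+R(T)).\tag{11}$$

*Other blocks.* Put $i=w_r$ and $s=\sigma(w_1\cdots w_{r-1})$. Suppose block $r$ is not late. Given $\tau$, $\omega$ and the past, the expected number of requests for $i$ in its first $K_0$ slots is
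$$\phi_r=\rho\sum_{u=0}^{K_0-1}\prod_{v=0}^{u-1}\big(1-\rho\,q_i(t_r+v,\omega,s)\big)\le\rho K_0.$$
This formula defines $\phi_r$ as a function of $(\tau,\omega)$, whether or not the block is late.

We have $1-\rho q\ge e^{-\beta q}$ for $q\in[0,1]$, and $\mathrm E[q_i(t_r+v,\omega,s)]\le\bar q_i(s)$. By Jensen's inequality,
$$\mathrm E[\phi_r]\ge\rho\int_0^{K_0}e^{-\beta u\bar q_i(s)}\,du\ge\frac{\rho K_0}{1+\beta K_0\bar q_i(s)}=\frac1{\gamma\,p_i(s)}.$$
The second step uses $1-e^{-z}\ge z/(1+z)$. Summing over the positions $r$ with $w_r\in A$,
$$\mathrm E[X_A]\ge\frac{\text{cost}(w,A)}\gamma-\rho K_0\,\mathrm E[\#\text{late blocks}].$$
Together with (2) and (11), this gives
$$\text{cost}(w,A)\le\gamma\Big(\kappa|w|+R(T)+\frac{K_0N}K(\kappa n+R(T))\Big).$$

Choose $\rho$ small and then $B$ and $K_0$ large, so that $\gamma$ is close to 1. Then choose $K$ large. These choices do not depend on $n$, so $R(T)=o(n)$, and (5) follows. ∎

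### B. Proof of Theorem 3

Suppose that, along an unbounded sequence of horizons, there are clockless F-policies with regret at most $R=o(T)$ on every fixed sequence. The same bound then holds for random oblivious sequences. Shorter sequences are padded with idle slots.

Put $\Gamma=3C^2$ and $J=\lceil\log_2(4\Gamma)\rceil+32\Gamma$. Let $m$ be the largest multiple of $2^{J+1}$ with $(C+J)m\le T$. We request only the files $1,\dots,C+1$.

An *$h$-run* requests a previously unrequested file $U$ times, with $U$ uniform on $\{0,\dots,h-1\}$. The corresponding *full run* has $h$ requests. The count rises in unit steps, so it takes every value up to its last one. Hence, given the seed and the past, the law of the count after an $h$-run is within total variation distance
$$\mathrm E[\text{misses in the full run}]/h$$
of the uniform law on $\{0,\dots,h-1\}$. Over successive runs, the expectations of these distances add.

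*Step 1: a file with a small count is rarely cached.* Let $h=2^{-j}m$ with $1\le j\le J$. Let $\bar q_i(h)$ be the probability of caching file $i$, averaged over the seed and over independent uniform counts. The count of file 1 ranges below $h$, and those of files $2,\dots,C+1$ range below $m$.

Fix $k\in\{2,\dots,C+1\}$. Make an $h$-run of file 1, and then $m$-runs of files $2,\dots,C+1$, with file $k$ last. The full run of file 1 has at most $R$ expected misses. Comparison with $A=\{2,\dots,C+1\}$ shows that each later full run has at most $h+R$ expected misses.

So the joint law of the seed and the final counts is within distance $R/h+C(h+R)/m$ of the law defining $\bar q_i(h)$. In the final state, the expected probability of not caching $k$ equals the expected miss rate of its full run, which is at most $(h+R)/m$. Therefore
$$1-\bar q_k(h)\le(C+1)h/m+o(1).$$
For large $T$, the capacity constraint gives
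$$\bar q_1(h)\le\sum_{k=2}^{C+1}(1-\bar q_k(h))\le\Gamma2^{-j}.\tag{12}$$

*Step 2: such a file cannot catch up.* Make $m$-runs of files $2,\dots,C+1$. Each full run has at most $R$ expected misses. So, up to distance $o(1)$, the resulting counts are uniform and independent of the seed. Then request file 1 for $Jm$ slots. Comparison with $A=\{1,\dots,C\}$ shows that file 1 has at most $m+R$ expected misses.

Let $G_a$ be the number of misses at count $a$ if the requests for file 1 went on forever. Put
$$Y=\sum_{j=J-32\Gamma+1}^{J}\ \sum_{2^{-j-1}m\le a<2^{-j}m}\min(G_a,2^j)\ \le\ Jm/2.$$
The actual number of misses is at least $Y$. Indeed, either the count reaches $m/2$, or at least $Jm/2$ requests miss.

If the caching probability at count $a$ is $q$, then $\mathrm E[\min(G_a,2^j)]=\sum_{v=1}^{2^j}(1-q)^v$. This is convex and decreasing in $q$. Take the other counts to be exactly uniform and independent of the seed, which changes $\mathrm E[Y]$ by $o(m)$. By (12), the average of $q$ over the $j$-th range of counts is at most $q_j=2\Gamma2^{-j}\le1/2$. By Jensen's inequality, that range contributes at least
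$$2^{-j-1}m\cdot\frac{1-q_j}{q_j}\,(1-e^{-2\Gamma})\ge\frac m{16\Gamma}.$$
There are $32\Gamma$ ranges, so $\mathrm E[Y]\ge2m-o(m)$. This contradicts the bound $m+R$. ∎
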